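\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\flr}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\DeclareMathOperator{\supp}{supp}

\title[Weighted discrete Brunn-Minkowski type inequalities]{Weighted discrete Brunn-Minkowski type inequalities for any number of functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

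\begin{abstract}
We extend Slomka's weighted discrete Brunn-Minkowski type inequality to any finite family of translation equivariant operations on $\ZZ^n$, in any number of variables, which are monotone in the sense of Knothe with respect to a common ordered decomposition. The inequality holds under one linear condition on the exponents. For decompositions into copies of $\ZZ$ this condition is also necessary, provided that the operations act coordinatewise or that both sides carry the same total weight. The theorem contains the $2m$ functions theorem, and its proof also yields a Pr\'ekopa-Leindler inequality on $\ZZ^n$ with arbitrary weights, whose equality cases we determine. Both results come from a displacement convexity of entropy inequality for several marginals.
\end{abstract}

\maketitle

\section{Introduction}

Discrete analogues of the Brunn-Minkowski and Pr\'ekopa-Leindler inequalities have been studied by many authors, see e.g., \cite{GRST,Green,HKS,vH,INZ,KL,MM,OV,Slomka}, and have lately been applied in algebraic combinatorics \cite{Liu}. In this note we extend the inequalities of Slomka \cite{Slomka}, both functional and entropic, from two variables and two complementing operations to any number of variables and operations. In several natural cases we find all the exponents for which the functional inequality holds.

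\subsection{Discrete Brunn-Minkowski inequalities}
Let $T_1,\dots,T_l:(\ZZ^n)^m\to\ZZ^n$ be operations, and let $\alpha\in(0,\infty)^m$ and $\beta\in(0,\infty)^l$. Adapting the terminology of \cite{Slomka}, we say that the family $(T_j)$ \emph{admits a Brunn-Minkowski inequality with weights $(\alpha,\beta)$} if, for functions $f_i,h_j:\ZZ^n\to[0,\infty)$, the assumption
\begin{equation}\label{eq:hyp}
\prod_{i=1}^m f_i(x_i)^{\alpha_i}\le\prod_{j=1}^l h_j(T_j(\bx))^{\beta_j}\qquad\forall\,\bx=(x_1,\dots,x_m)\in(\ZZ^n)^m
\end{equation}
always implies that
\begin{equation}\label{eq:concl}
\prod_{i=1}^m\Big(\sum_{x\in\ZZ^n}f_i(x)\Big)^{\alpha_i}\le\prod_{j=1}^l\Big(\sum_{x\in\ZZ^n}h_j(x)\Big)^{\beta_j}.
\end{equation}
Here $0\cdot\infty=0$.

The basic examples have all weights equal to $1$. The four functions theorem of Ahlswede and Daykin \cite{AD} concerns the coordinatewise minimum and maximum of two points. The $2m$ functions theorem of Rinott and Saks \cite{RS} and of Aharoni and Keich \cite{AK} concerns the $m$ coordinatewise order statistics of $m$ points. The inequality of Klartag and Lehec \cite{KL} concerns the pair $\flr{(x+y)/2}$, $\ceil{(x+y)/2}$, where integer parts are taken in each coordinate. Gozlan, Roberto, Samson and Tetali \cite{GRST} related the first example to the third through transportation of measure. Halikias, Klartag and Slomka \cite{HKS} then unified these two by means of the following properties, which we state for families of operations in $m$ variables.

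Given a decomposition $\ZZ^n=G_1\times\dots\times G_k$ into non-trivial groups, we write $x^r$ for the component of $x$ in $G_r$, and $x^{1:r}=(x^1,\dots,x^r)$. For a tuple $\bx$ we set $\bx^r=(x_1^r,\dots,x_m^r)$, and define $\bx^{1:r}$ in the same way.
\begin{enumerate}
\item[(P1)] \emph{Translation equivariance}: $T_j(x_1+z,\dots,x_m+z)=T_j(\bx)+z$ for all $j$, $\bx$ and $z$.
\item[(P2)] \emph{Monotonicity in the sense of Knothe}: for some decomposition as above and some total additive orderings $\preceq_r$ of the groups $G_r$, common to all $j$, the following hold.
\begin{enumerate}
\item[(i)] The component $T_j^r(\bx)$ depends only on $\bx^{1:r}$. We denote it by $T_j^r(\bx^r\,|\,\bx^{1:r-1})$.
\item[(ii)] For each $\ba\in(G_1\times\dots\times G_{r-1})^m$, the map $T_j^r(\,\cdot\,|\,\ba):G_r^m\to G_r$ is non-decreasing in every entry.
\end{enumerate}
\end{enumerate}
An ordering is additive if it is invariant under translations. We say that the operations \emph{act coordinatewise} if $T^r_j(\,\cdot\,|\,\ba)$ never depends on $\ba$. Two operations in two variables are \emph{complementing} if $T_1(x,y)+T_2(x,y)=x+y$.

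\begin{thm}[{\cite[Theorem 1.3]{HKS}}]\label{thm:HKS}
A complementing pair satisfying {\rm(P1)} and {\rm(P2)} admits a Brunn-Minkowski inequality with all weights equal to $1$.
\end{thm}

The closest result to ours is the main theorem of \cite{Slomka}:

\begin{thm}[{\cite[Theorem 1.2]{Slomka}}]\label{thm:Slomka}
A complementing pair satisfying {\rm(P1)} and {\rm(P2)} admits a Brunn-Minkowski inequality with weights $(\alpha,\beta)$ whenever $\max\{\alpha_1,\alpha_2\}\le\min\{\beta_1,\beta_2\}$.
\end{thm}

In Theorem \ref{thm:Slomka} the two sides have the same total weight only when all four exponents coincide. Thus it offers no counterpart to the Pr\'ekopa-Leindler inequality with unequal weights. This is a limitation of complementing pairs themselves, see Remark \ref{rem:range}. We therefore replace the relation $T_1+T_2=x+y$ by a condition which ties the operations to the exponents.

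Let $C_r$ be the convex cone generated by $\{g\in G_r\,;\,0\preceq_r g\}$ in the real span of $G_r$. We extend $\preceq_r$ to this span by writing $v\preceq_r w$ when $w-v\in C_r$. For $G_r=\ZZ$ with its usual order, this is the usual order of $\RR$.
\begin{enumerate}
\item[(P3)] \emph{Balance}: for every $r$ and every $\ba$, the map
\[
G_r^m\ni\bx\longmapsto\sum_{j=1}^l\beta_j\,T_j^r(\bx\,|\,\ba)-\sum_{i=1}^m\alpha_i\,x_i
\]
is non-decreasing in every entry.
\end{enumerate}
For instance, (P3) holds whenever $\sum_j\beta_jT_j(\bx)=\sum_i\alpha_ix_i$ for all $\bx$.

We can now state our first main result.

\begin{thm}\label{thm:main}
Let $T_1,\dots,T_l:(\ZZ^n)^m\to\ZZ^n$ satisfy {\rm(P1)} and {\rm(P2)}, and let $\alpha\in(0,\infty)^m$ and $\beta\in(0,\infty)^l$.
\begin{enumerate}
\item[(a)] If {\rm(P3)} holds, then $(T_j)$ admits a Brunn-Minkowski inequality with weights $(\alpha,\beta)$.
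\item[(b)] Assume that every $G_r$ is isomorphic to $\ZZ$, and that either the operations act coordinatewise or $\sum_i\alpha_i=\sum_j\beta_j$. Then $(T_j)$ admits a Brunn-Minkowski inequality with weights $(\alpha,\beta)$ if and only if {\rm(P3)} holds.
\end{enumerate}
\end{thm}

To recover Theorem \ref{thm:Slomka}, pick $c$ with $\max\{\alpha_1,\alpha_2\}\le c\le\min\{\beta_1,\beta_2\}$. For a complementing pair we have
\[
\beta_1T_1+\beta_2T_2-\alpha_1x-\alpha_2y=(\beta_1-c)T_1+(\beta_2-c)T_2+(c-\alpha_1)x+(c-\alpha_2)y,
\]
and (P3) follows. Taking order statistics gives the $2m$ functions theorem. With $e=(1,\dots,1)\in\ZZ^n$, the operations
\[
T_j(\bx)=\Big\lfloor\frac{x_1+\dots+x_m+(j-1)e}{m}\Big\rfloor,\qquad j=1,\dots,m,
\]
add up to $x_1+\dots+x_m$, and give a $2m$ functions version of the Klartag-Lehec inequality. More generally, with unit weights, any family of $m$ operations satisfying (P1) and (P2) and preserving the sum is allowed. Theorem \ref{thm:main} may be viewed as a lattice analogue of the theorem of Cordero-Erausquin and Maurey \cite{CEM}, which treats many functions and linear operations on Euclidean spaces. For other recent continuous results with several functions on the right hand side, see \cite{MMR,Satomi}.

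\subsection{A Pr\'ekopa-Leindler inequality with arbitrary weights}
Marsiglietti and Melbourne \cite[Section 3.2]{MM} stressed the need for a discrete Pr\'ekopa-Leindler inequality that stays accurate when one of the weights is small, and proved one for unimodal functions on $\ZZ$. Our method gives an inequality for all weights, all functions and all dimensions.

Extend a function $h:\ZZ^n\to[0,\infty)$ to $\RR^n$ by
\[
\widehat h(z)=\exp\int_0^1\log h\big(\flr{z+ue}\big)\,du,
\]
where $\log 0=-\infty$ and $\exp(-\infty)=0$. This is a weighted geometric mean of the values of $h$ at no more than $n+1$ neighbours of $z$, and $\widehat h=h$ on $\ZZ^n$. On each unit cube, $\log\widehat h$ is the Lov\'asz extension \cite{Lovasz} of $\log h$. Log-concavity of $\widehat h$ means that $-\log h$ is $L^\natural$-convex in the sense of \cite{FM,Murota}. For $n=1$ it means that $h$ is a log-concave sequence whose support is an interval.

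\begin{thm}\label{thm:PL}
Let $m\ge2$ and let $\lambda_1,\dots,\lambda_m>0$ add up to $1$. Suppose that $f_1,\dots,f_m,h:\ZZ^n\to[0,\infty)$ satisfy
\begin{equation}\label{eq:PLhyp}
\prod_{i=1}^mf_i(x_i)^{\lambda_i}\le\widehat h\Big(\sum_{i=1}^m\lambda_ix_i\Big)\qquad\forall\,x_1,\dots,x_m\in\ZZ^n.
\end{equation}
Then
\begin{equation}\label{eq:PL}
\prod_{i=1}^m\Big(\sum_{x\in\ZZ^n}f_i(x)\Big)^{\lambda_i}\le\sum_{x\in\ZZ^n}h(x).
\end{equation}
If all the sums are finite and positive, then equality holds in \eqref{eq:PL} if and only if $\widehat h$ is log-concave and $f_i(x)=c_i\,h(x-v_i)$ for some $c_i>0$ and $v_i\in\ZZ^n$ with $\prod_ic_i^{\lambda_i}=1$ and $\sum_i\lambda_iv_i=0$.
\end{thm}

For $\lambda=(1/2,1/2)$, the implication from \eqref{eq:PLhyp} to \eqref{eq:PL} is the Klartag-Lehec inequality with two equal functions on the right. The description of equality parallels Dubuc's theorem \cite{Dubuc} in $\RR^n$.

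Since $\widehat{h\omega}=\widehat h\,\widehat\omega$, one may apply the theorem to $f_i\omega$ and $h\omega$. Hence \eqref{eq:PL} remains true when the counting measure is replaced by any measure $\omega$ for which $\widehat\omega$ is log-concave. In particular, let $n=1$ and $t\in(0,1)$, and choose
\[
h(z)=\sup\big\{f_1(x)^{1-t}f_2(y)^t\,;\,|(1-t)x+ty-z|<1\big\},
\]
after truncating $f_1$ and $f_2$ if necessary. This gives \cite[Theorem 3.8]{MM} without the assumption of unimodality.

\subsection{An entropic version}
As in \cite{GRST} and \cite{Slomka}, the functional inequalities are obtained by duality from inequalities for the entropy. For a finitely supported probability measure $\mu$, let $H(\mu)=\sum_x\mu(x)\log\mu(x)$ be its entropy relative to the counting measure. The next result was proved in \cite[Theorem 8]{GRST} for the rounded midpoints in $\ZZ$, and by Slomka in general.

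\begin{thm}[{\cite[Theorem 1.4]{Slomka}}]\label{thm:SlomkaEnt}
Let $T_1,T_2$ be a complementing pair satisfying {\rm(P1)} and {\rm(P2)}. Any two finitely supported probability measures $\mu_1,\mu_2$ on $\ZZ^n$ have a coupling whose images $\kappa_1,\kappa_2$ under $T_1,T_2$ satisfy $H(\mu_1)+H(\mu_2)\ge H(\kappa_1)+H(\kappa_2)$.
\end{thm}

Our second main result extends it to several weighted marginals.

\begin{thm}\label{thm:ent}
Suppose that $T_1,\dots,T_l$ and $(\alpha,\beta)$ satisfy {\rm(P1)}, {\rm(P2)} and {\rm(P3)}. Let $\mu_1,\dots,\mu_m$ be finitely supported probability measures on $\ZZ^n$, let $\pi$ be their Knothe coupling, and let $\kappa_j=\pi\circ T_j^{-1}$. Then
\begin{equation}\label{eq:ent}
\sum_{i=1}^m\alpha_iH(\mu_i)\ge\sum_{j=1}^l\beta_jH(\kappa_j).
\end{equation}
\end{thm}

The Knothe coupling is defined in Section \ref{sec:Knothe}. It depends only on the measures and on the ordered decomposition.

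We deduce Theorem \ref{thm:ent} from a statement that involves no group structure. Property (P2) makes sense for operations on any product $E_1\times\dots\times E_k$ of totally ordered sets, once the word ``additive'' is dropped. Tuples are compared entry by entry.

\begin{thm}\label{thm:order}
Let $E=E_1\times\dots\times E_k$ be a product of totally ordered sets, let $T_1,\dots,T_l:E^m\to E$ satisfy {\rm(P2)}, and let $\alpha\in(0,\infty)^m$ and $\beta\in(0,\infty)^l$. Suppose that for all $r$ and $\ba$, and all $\bx\preceq\by$ in $E_r^m$,
\begin{equation}\label{eq:twopoint}
\sum_{i\,:\,x_i\ne y_i}\alpha_i\ \le\sum_{j\,:\,T_j^r(\bx|\ba)\ne T_j^r(\by|\ba)}\beta_j.
\end{equation}
Then \eqref{eq:ent} holds for the Knothe coupling of any finitely supported probability measures $\mu_1,\dots,\mu_m$ on $E$.
\end{thm}

The proofs in \cite{GRST,Slomka} pass through an estimate for a ratio of densities, established by a case analysis for two marginals. We neither use nor extend that estimate. Instead, we write the entropy as an integral over \emph{pairs} of quantiles, so that \eqref{eq:twopoint} can simply be integrated.

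Section \ref{sec:mono} treats a single totally ordered set, where \eqref{eq:twopoint} turns out to be equivalent to \eqref{eq:ent} for the monotone coupling. Theorems \ref{thm:order} and \ref{thm:ent} are proved in Section \ref{sec:general}, Theorem \ref{thm:main} in Section \ref{sec:main}, and Theorem \ref{thm:PL} in Section \ref{sec:PL}.

\section{The monotone case}\label{sec:mono}

Throughout this section $(E,\preceq)$ is a totally ordered set. We prove Theorem \ref{thm:order} for $k=1$, in the stronger form of Proposition \ref{prop:mono}.

\subsection{The monotone coupling and Proposition \ref{prop:mono}}
The quantile function of a finitely supported probability measure $\mu$ on $E$ is
\[
Q_\mu(s)=\min\big\{x\in\supp\mu\,;\,\mu(\{y\,;\,y\preceq x\})\ge s\big\},\qquad s\in(0,1).
\]
It is non-decreasing, and it maps the Lebesgue measure on $(0,1)$ to $\mu$. The \emph{monotone coupling} of $\mu_1,\dots,\mu_m$ is the image of the Lebesgue measure under $\mathbf Q=(Q_{\mu_1},\dots,Q_{\mu_m})$. Its support is a chain in $E^m$.

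Let $\mathcal C$ be the class of continuous convex functions $\Phi:[0,1]\to\RR$ with $\Phi(0)=\Phi(1)=0$, and put $H_\Phi(\mu)=\sum_x\Phi(\mu(x))$. The choice $\Phi(p)=p\log p$ gives $H$.

\begin{prop}\label{prop:mono}
Let $T_1,\dots,T_l:E^m\to E$ be non-decreasing in every entry, and let $\alpha\in(0,\infty)^m$ and $\beta\in(0,\infty)^l$. Given finitely supported probability measures $\mu_1,\dots,\mu_m$, denote by $\kappa_j$ the image of their monotone coupling under $T_j$. The following are equivalent.
\begin{enumerate}
\item[(i)] For all $\bx\preceq\by$ in $E^m$ we have $\sum_{i:\,x_i\ne y_i}\alpha_i\le\sum_{j:\,T_j(\bx)\ne T_j(\by)}\beta_j$.
\item[(ii)] $\sum_i\alpha_iH_\Phi(\mu_i)\ge\sum_j\beta_jH_\Phi(\kappa_j)$ for all $\mu_1,\dots,\mu_m$ and all $\Phi\in\mathcal C$.
\item[(iii)] $\sum_i\alpha_iH(\mu_i)\ge\sum_j\beta_jH(\kappa_j)$ for all $\mu_1,\dots,\mu_m$.
\end{enumerate}
\end{prop}

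\subsection{Entropy and pairs of quantiles}
For $\Phi\in\mathcal C$, let $\Phi''$ denote its second derivative, a non-negative measure on $(0,1)$. We write $|\cdot|$ for the Lebesgue measure.

\begin{lem}\label{lem:pairs}
Let $W:(0,1)\to E$ be non-decreasing with finitely many values, and let $\mu$ be the image of the Lebesgue measure under $W$. For $\rho\in(0,1)$ set
\[
N_W(\rho)=\big|\{s\in(0,1-\rho)\,;\,W(s)\ne W(s+\rho)\}\big|.
\]
Then $-H_\Phi(\mu)=\int_{(0,1)}N_W(\rho)\,\Phi''(d\rho)$ for every $\Phi\in\mathcal C$. In particular,
\[
-H(\mu)=\int_0^1N_W(\rho)\,\frac{d\rho}{\rho}.
\]
\end{lem}

\begin{proof}
By monotonicity, $W^{-1}(x)$ is an interval of length $\mu(x)$. Hence the set of $s$ for which $W(s)=W(s+\rho)=x$ has measure $(\mu(x)-\rho)_+$. It follows that
\[
N_W(\rho)=1-\rho-\sum_x(\mu(x)-\rho)_+=\sum_xK(\mu(x),\rho),
\]
where
\[
K(p,\rho)=p(1-\rho)-(p-\rho)_+=\min\{p,\rho\}-p\rho.
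\]
This kernel is the Green function of $[0,1]$, so that
\[
-\Phi(p)=\int_{(0,1)}K(p,\rho)\,\Phi''(d\rho)\qquad\forall\,p\in[0,1].
\]
Substitute $p=\mu(x)$ and sum over $x$. For $\Phi(p)=p\log p$ we have $\Phi''(d\rho)=d\rho/\rho$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:mono}}
Assume (i), and put $W_j=T_j\circ\mathbf Q$. Each $W_j$ is non-decreasing and maps the Lebesgue measure to $\kappa_j$. Fix $\rho\in(0,1)$, apply (i) to $\bx=\mathbf Q(s)$ and $\by=\mathbf Q(s+\rho)$, and integrate over $s\in(0,1-\rho)$. This gives
\[
\sum_{i=1}^m\alpha_iN_{Q_{\mu_i}}(\rho)\le\sum_{j=1}^l\beta_jN_{W_j}(\rho).
\]
Integrating against $\Phi''$ and using Lemma \ref{lem:pairs}, we obtain (ii). Assertion (iii) is a special case of (ii).

Finally, assume (iii) and let $\bx\preceq\by$. The monotone coupling of the measures $\mu_i=\frac12(\delta_{x_i}+\delta_{y_i})$ is $\frac12(\delta_\bx+\delta_\by)$. Now $H(\mu_i)$ equals $-\log2$ if $x_i\ne y_i$ and $0$ otherwise, and similarly for $H(\kappa_j)$. For these measures (iii) is exactly (i).\qed

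\section{The general case}\label{sec:general}

\subsection{The Knothe coupling}\label{sec:Knothe}
We use the construction of \cite[Section 3.1]{Slomka}, with $m$ marginals in place of two. Let $\mu_1,\dots,\mu_m$ be finitely supported probability measures on $E=E_1\times\dots\times E_k$. Denote by $\mu_i^r(\,\cdot\,|\,a)$ the conditional law of $x^r$ given $x^{1:r-1}=a$ under $\mu_i$.

We build a random tuple $\bX=(X_1,\dots,X_m)$ one component at a time. Given $\bX^{1:r-1}=\ba$, we draw $\bX^r$ from the monotone coupling of
\[
\mu_1^r(\,\cdot\,|\,a_1),\ \dots,\ \mu_m^r(\,\cdot\,|\,a_m).
\]
By induction on $r$, the law of $X_i^{1:r}$ is the corresponding marginal of $\mu_i$. Thus the conditional laws are defined wherever they are needed, and $X_i$ has law $\mu_i$. The law $\pi$ of $\bX$ is the \emph{Knothe coupling} of $\mu_1,\dots,\mu_m$.

\subsection{Proof of Theorem \ref{thm:order}}
Write $S(\cdot)$ and $S(\cdot\,|\,\cdot)$ for the Shannon entropy and the conditional entropy of random variables, so that $S(X_i)=-H(\mu_i)$. By construction, the conditional law of $X_i^r$ given $\bX^{1:r-1}$ depends only on $X_i^{1:r-1}$. The chain rule therefore gives
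\begin{equation}\label{eq:chainX}
-H(\mu_i)=\sum_{r=1}^kS(X_i^r\,|\,X_i^{1:r-1})=\sum_{r=1}^kS(X_i^r\,|\,\bX^{1:r-1}).
\end{equation}
Let $Y_j=T_j(\bX)$. By (P2)(i), $Y_j^{1:r-1}$ is a function of $\bX^{1:r-1}$. Since further conditioning cannot increase the entropy,
\begin{equation}\label{eq:chainY}
-H(\kappa_j)=\sum_{r=1}^kS(Y_j^r\,|\,Y_j^{1:r-1})\ge\sum_{r=1}^kS(Y_j^r\,|\,\bX^{1:r-1}).
\end{equation}
Conditionally on $\bX^{1:r-1}=\ba$, the law of $\bX^r$ is a monotone coupling and $Y_j^r=T_j^r(\bX^r\,|\,\ba)$. By (P2)(ii) and \eqref{eq:twopoint}, Proposition \ref{prop:mono} applies to the operations $T_j^r(\,\cdot\,|\,\ba)$. Averaging its conclusion over $\ba$, we get
\[
\sum_{i=1}^m\alpha_iS(X_i^r\,|\,\bX^{1:r-1})\le\sum_{j=1}^l\beta_jS(Y_j^r\,|\,\bX^{1:r-1}).
\]
Sum over $r$ and use \eqref{eq:chainX} and \eqref{eq:chainY}.\qed

\subsection{Proof of Theorem \ref{thm:ent}}
By Theorem \ref{thm:order}, we only have to verify \eqref{eq:twopoint}. The argument rests on the fact that monotone, translation equivariant maps are non-expansive, compare Crandall and Tartar \cite{CT}.

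Fix $r$ and $\ba$. Write $\tau_j=T_j^r(\,\cdot\,|\,\ba)$, and drop the index from $\preceq_r$. Property (P1), applied with $z\in G_r$, shows that each $\tau_j$ is translation equivariant. Let $\bx\preceq\by$ be distinct tuples in $G_r^m$, and set
\[
I=\{i\,;\,x_i\ne y_i\},\qquad J=\{j\,;\,\tau_j(\bx)\ne\tau_j(\by)\},\qquad g=\min_{i\in I}\,(y_i-x_i)\succ0.
\]
Let $\bx'$ be obtained from $\bx$ by adding $g$ to the entries with index in $I$, and put $\Delta_j=\tau_j(\bx')-\tau_j(\bx)$. Since $\bx\preceq\bx'\preceq\by$, we have $\Delta_j=0$ for $j\notin J$. Since $\bx'\preceq(x_1+g,\dots,x_m+g)$, we have $\Delta_j\preceq g$ for all $j$. Together with (P3), this shows that both
\[
\sum_{j\in J}\beta_j\Delta_j-\Big(\sum_{i\in I}\alpha_i\Big)g\qquad\text{and}\qquad\sum_{j\in J}\beta_j(g-\Delta_j)
\]
lie in $C_r$. Hence so does their sum $\big(\sum_{j\in J}\beta_j-\sum_{i\in I}\alpha_i\big)g$.

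It remains to check that $-g\notin C_r$. Otherwise, $g+\sum_sc_sg_s=0$ for finitely many $g_s\succeq0$ in $G_r$ and some real $c_s\ge0$. This linear system in the unknowns $c_s$ has integer coefficients, so it also has a non-negative rational solution. Clearing denominators, we express $0$ as a sum of non-negative elements of $G_r$, one of which is $g\succ0$. This is impossible. Therefore $\sum_{i\in I}\alpha_i\le\sum_{j\in J}\beta_j$.\qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection{Sufficiency}\label{sec:suff}
This is the duality argument of \cite{GRST,Slomka}. If $\kappa$ is a finitely supported probability measure and $h\ge0$ is positive on its support, then by Jensen's inequality
\begin{equation}\label{eq:Gibbs}
\int\log h\,d\kappa-H(\kappa)\le\log\sum_xh(x).
\end{equation}

Assume (P3) and \eqref{eq:hyp}. We may suppose that no $f_i$ vanishes identically. Choose non-empty finite sets $A_i\subseteq\{f_i>0\}$, and let $\mu_i$ be the probability measure on $A_i$ proportional to $f_i$. Then
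\begin{equation}\label{eq:Gibbseq}
\int\log f_i\,d\mu_i-H(\mu_i)=\log\sum_{x\in A_i}f_i(x).
\end{equation}
Let $\pi$ and $\kappa_j$ be as in Theorem \ref{thm:ent}. By \eqref{eq:hyp}, $h_j$ is positive on $\supp\kappa_j$. Integrating the logarithm of \eqref{eq:hyp} against $\pi$ gives
\[
\sum_i\alpha_i\int\log f_i\,d\mu_i\le\sum_j\beta_j\int\log h_j\,d\kappa_j.
\]
Subtracting \eqref{eq:ent} and using \eqref{eq:Gibbs} and \eqref{eq:Gibbseq}, we obtain
\[
\sum_i\alpha_i\log\sum_{x\in A_i}f_i(x)\le\sum_j\beta_j\log\sum_{x\in\ZZ^n}h_j(x).
\]
Letting $A_i$ increase to $\{f_i>0\}$ proves (a).

\subsection{Necessity}
Under the assumptions of (b) we have $k=n$, and we may identify each $(G_r,\preceq_r)$ with $(\ZZ,\le)$. Fix $r$, $\ba$, a tuple $\bb\in\ZZ^m$ and an index $p\le m$. Let $\bb'$ be obtained from $\bb$ by adding $1$ to its $p$-th entry, and set
\[
\Delta_j=T_j^r(\bb'\,|\,\ba)-T_j^r(\bb\,|\,\ba).
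\]
By (P1) and (P2), $\Delta_j\in\{0,1\}$. To prove (P3), we must show that $\alpha_p\le\sum_j\beta_j\Delta_j$.

For positive integers $M_{r+1},\dots,M_n$, with product $M$, consider the boxes
\[
A_i=\{a_i\}\times\{b_i,b_i'\}\times\{1,\dots,M_{r+1}\}\times\dots\times\{1,\dots,M_n\}.
\]
Let $A=A_1\times\dots\times A_m$ and $B_j=T_j(A)$. The indicator functions of the sets $A_i$ and $B_j$ satisfy \eqref{eq:hyp}. Hence \eqref{eq:concl} yields
\begin{equation}\label{eq:boxes}
2^{\alpha_p}M^{\sum_i\alpha_i}\le\prod_{j=1}^l(\#B_j)^{\beta_j}.
\end{equation}
On $A$, the first $r-1$ components of $T_j$ are constant, and the $r$-th takes $2^{\Delta_j}$ values.

\medskip
\noindent\textbf{Case 1:} the operations act coordinatewise. Take all $M_s=1$. Then the remaining components of $T_j$ are constant on $A$, so $\#B_j=2^{\Delta_j}$. Now \eqref{eq:boxes} is the required inequality.

\medskip
\noindent\textbf{Case 2:} $\sum_i\alpha_i=\sum_j\beta_j$. For $s>r$ and $\bx\in A$, properties (P1) and (P2) give
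\[
1\le T_j^s(\bx)-T_j^s(0,\dots,0\,|\,\bx^{1:s-1})\le M_s.
\]
Let $L_s$ be the maximum of $|T_j^s(0,\dots,0\,|\,\bx^{1:s-1})|$ over all $j$ and all $\bx\in A$. Then $T_j^s$ takes at most $M_s+2L_s$ values on $A$. The number $L_s$ does not depend on $M_s,\dots,M_n$. Given $\eps>0$, we can thus choose $M_{r+1},\dots,M_n$ one after the other so that $2L_s\le\eps M_s$. With this choice,
\[
\#B_j\le2^{\Delta_j}(1+\eps)^nM.
\]
Substitute this in \eqref{eq:boxes}. The powers of $M$ cancel, and letting $\eps\to0$ gives $\alpha_p\le\sum_j\beta_j\Delta_j$.\qed

\subsection{Remarks on the assumptions}

\begin{rem}\label{rem:range}
Let $T_1,T_2$ be a complementing pair on $\ZZ$ satisfying (P1) and (P2). Put $d(x,y)=T_1(x+1,y)-T_1(x,y)\in\{0,1\}$. By (P1), $T_1(x,y+1)-T_1(x,y)=1-d(x-1,y)$. If $d$ is constant, then $T_1-x$ or $T_1-y$ is constant. In every other case, a unit step in either variable moves only $T_1$ at some points and only $T_2$ at others. Then (P3) reads $\max\{\alpha_1,\alpha_2\}\le\min\{\beta_1,\beta_2\}$. By Theorem \ref{thm:main}(b), the range of exponents in Theorem \ref{thm:Slomka} is therefore exact for each such pair.
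\end{rem}

\begin{rem}
Monotonicity cannot be omitted from part (a). The operations $x+y-z$, $z$, $z$ on $\ZZ^3$ are translation equivariant and add up to $x+y+z$. They map $\{0,1\}\times\{0,1\}\times\{0\}$ to sets of sizes $3,1,1$. With unit weights, \eqref{eq:concl} would give $4\le3$.
\end{rem}

\begin{rem}
Part (b) fails if both of its alternative assumptions are dropped. For $x,y\in\ZZ^2$, let $T_1=x$, $T_2=(x^1,y^2)$ and $T_3=(x^1,y^2+y^1-x^1)$, with unit weights. These operations satisfy (P1) and (P2), but (P3) fails for $r=1$. However, $(T_1,T_2,T_3)$ is injective, so \eqref{eq:concl} follows by summing \eqref{eq:hyp}.
\end{rem}

\section{Proof of Theorem \ref{thm:PL}}\label{sec:PL}

For $\bx\in(\ZZ^n)^m$ and $u\in[0,1)$, write
\[
z(\bx)=\sum_{i=1}^m\lambda_ix_i,\qquad R_u(\bx)=\flr{z(\bx)+ue}.
\]
Knothe couplings are taken with respect to the standard decomposition and the usual order.

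\subsection{The inequality}

\begin{prop}\label{prop:bary}
Let $\pi$ be the Knothe coupling of finitely supported probability measures $\mu_1,\dots,\mu_m$ on $\ZZ^n$, and let $\kappa_u=\pi\circ R_u^{-1}$. Then
\[
\sum_{i=1}^m\lambda_iH(\mu_i)\ge\int_0^1H(\kappa_u)\,du.
\]
\end{prop}

\begin{proof}
Let $E=\{-N,\dots,N\}^n$ contain all the supports. Each $R_u$ maps $E^m$ into $E$, acts coordinatewise and is non-decreasing. We may split $[0,1)$ into finitely many intervals, of lengths $\beta_1,\dots,\beta_l>0$, such that on the $j$-th interval the restriction of $R_u$ to $E^m$ is a fixed operation $T_j$.

For real numbers $w\le w'$ we have
\begin{equation}\label{eq:dither}
\big|\{u\in[0,1)\,;\,\flr{w+u}\ne\flr{w'+u}\}\big|=\min\{1,w'-w\}.
\end{equation}
So for $\bx\le\by$ in $\{-N,\dots,N\}^m$, the right hand side of \eqref{eq:twopoint} equals $\min\{1,\sum_i\lambda_i(y_i-x_i)\}$. This is at least $\sum_{i:\,x_i\ne y_i}\lambda_i$. Hence Theorem \ref{thm:order} applies with $\alpha=\lambda$.
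\end{proof}

We prove \eqref{eq:PL} in a slightly more general form, which will be needed below. Let $(h_u)_{u\in[0,1)}$ be non-negative summable functions on $\ZZ^n$, with $u\mapsto h_u$ constant on each of finitely many intervals covering $[0,1)$. Suppose that
\begin{equation}\label{eq:hu}
\prod_{i=1}^mf_i(x_i)^{\lambda_i}\le\exp\int_0^1\log h_u(R_u(\bx))\,du\qquad\forall\,\bx\in(\ZZ^n)^m.
\end{equation}
Assuming that no $f_i$ vanishes identically, choose $A_i$ and $\mu_i$ as in Section \ref{sec:suff}. Integrate the logarithm of \eqref{eq:hu} against $\pi$, and use Proposition \ref{prop:bary} and \eqref{eq:Gibbseq}. We get
\begin{equation}\label{eq:deficit}
\sum_{i=1}^m\lambda_i\log\sum_{x\in A_i}f_i(x)\le\int_0^1\Big(\int\log h_u\,d\kappa_u-H(\kappa_u)\Big)\,du.
\end{equation}
By \eqref{eq:Gibbs}, it follows that
\begin{equation}\label{eq:PLu}
\prod_{i=1}^m\Big(\sum_{x}f_i(x)\Big)^{\lambda_i}\le\exp\int_0^1\log\Big(\sum_xh_u(x)\Big)\,du.
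\end{equation}
This is trivially true if some $f_i$ vanishes identically. Taking $h_u=h$ proves \eqref{eq:PL} when $h$ is summable, and otherwise there is nothing to prove.

\begin{rem}
On $\ZZ$ one obtains convexity along the whole interpolation. Given finitely supported probability measures $\mu,\nu$, put $W_t=(1-t)Q_\mu+tQ_\nu$, and let $\kappa_{t,u}$ be the image of the Lebesgue measure under $\flr{W_t+u}$. By Lemma \ref{lem:pairs} and \eqref{eq:dither},
\[
\int_0^1H(\kappa_{t,u})\,du=-\int_0^1\int_0^{1-\rho}\min\{1,W_t(s+\rho)-W_t(s)\}\,ds\,\frac{d\rho}{\rho}.
\]
The right hand side is a convex function of $t\in[0,1]$. Comparing its values at $t=0,\frac12,1$ gives \cite[Theorem 8]{GRST}.
\end{rem}

\subsection{Log-concavity of the extension}
For $t=1/2$, the next lemma is the known characterization of $L^\natural$-convexity by rounded midpoints \cite{FM,Murota}. We prove it for any $t$ by an uncrossing argument of the kind used for submodular functions.

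\begin{lem}\label{lem:lc}
Let $h:\ZZ^n\to[0,\infty)$, and suppose that for some $t\in(0,1)$,
\[
h(x)^{1-t}h(y)^t\le\widehat h((1-t)x+ty)\qquad\forall\,x,y\in\ZZ^n.
\]
Then $\widehat h$ is log-concave on $\RR^n$.
\end{lem}

\begin{proof}
Put $V=-\log h$. For $w\in\RR^n$, let $\theta_w$ be the law of $\flr{w+Ue}$, where $U$ is uniform on $[0,1)$. Then $\theta_w$ has barycenter $w$, and $-\log\widehat h(w)=\int V\,d\theta_w$. It suffices to show that
\begin{equation}\label{eq:envelope}
\int V\,d\theta_w\le\int V\,d\eta
\end{equation}
for every finitely supported probability measure $\eta$ on $\ZZ^n$ with barycenter $w$. Indeed, applying \eqref{eq:envelope} to mixtures of $\theta_{w_0}$ and $\theta_{w_1}$ shows that $-\log\widehat h$ is convex.

We may assume that $\int V\,d\eta<\infty$. Let $B$ be a finite lattice box containing $\supp\eta$. Let $\mathcal M$ be the set of probability measures $\sigma$ on $B\cap\{V<\infty\}$ that have barycenter $w$ and satisfy $\int V\,d\sigma\le\int V\,d\eta$. This set is compact and non-empty. Let $\mathcal L$ consist of the linear forms $x\mapsto x^r$ and $x\mapsto x^r-x^s$, $r<s$, and choose $\sigma\in\mathcal M$ minimizing $\sum_{\ell\in\mathcal L}\int\ell^2\,d\sigma$.

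Given $x,y\in\supp\sigma$, set $v=(1-t)x+ty$ and $\xi=(1-t)\delta_x+t\delta_y$. The measure $\theta_v$ is supported in $B$, and $\int V\,d\theta_v\le\int V\,d\xi$ by assumption. Hence $\sigma+\eps(\theta_v-\xi)\in\mathcal M$ for small $\eps>0$.

Fix $\ell\in\mathcal L$ and let $c=\flr{\ell(v)}$. On $\supp\theta_v$ we have $|\ell-\ell(v)|<1$, so the function $(\ell-c)(\ell-c-1)$ vanishes there. This function is non-negative on $\ZZ^n$, and $\ell$ has the same mean under $\theta_v$ and under $\xi$. Therefore
\[
\int\ell^2\,d\xi-\int\ell^2\,d\theta_v=\int(\ell-c)(\ell-c-1)\,d\xi\ge0,
\]
with strict inequality if $|\ell(x)-\ell(y)|\ge2$. By the minimality of $\sigma$, we conclude that $|\ell(x)-\ell(y)|\le1$ for all $\ell\in\mathcal L$. In other words, $x-y$ or $y-x$ lies in $\{0,1\}^n$.

Thus $\supp\sigma$ is a chain for the coordinatewise order, and each one-dimensional marginal of $\sigma$ is carried by two adjacent integers. Such marginals are determined by $w$. They determine $\sigma$ in turn, because on a chain $\sigma(\{x\le b\})=\min_r\sigma(\{x^r\le b^r\})$ for all $b\in\ZZ^n$. The measure $\theta_w$ has the same two properties and the same barycenter. Hence $\sigma=\theta_w$, which proves \eqref{eq:envelope}.
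\end{proof}

\subsection{The equality case}
Functions of the form described in Theorem \ref{thm:PL} satisfy \eqref{eq:PLhyp}, by the log-concavity of $\widehat h$, and give equality in \eqref{eq:PL}.

Conversely, suppose that equality holds and that all the sums are finite and positive. Dividing each function by its sum preserves \eqref{eq:PLhyp}. So we may regard $f_1,\dots,f_m$ and $h$ as probability measures. It is enough to prove that
\begin{equation}\label{eq:translates}
f_i=h(\,\cdot-v_i)\quad\text{for some }v_i\in\ZZ^n\text{ with }\sum_i\lambda_iv_i=0.
\end{equation}
Indeed, \eqref{eq:PLhyp} then holds with every $f_i$ replaced by $h$. Taking $x_2=\dots=x_m$, we see that Lemma \ref{lem:lc} applies with $t=\lambda_1$, and so $\widehat h$ is log-concave.

\medskip
\noindent\textbf{Step 1:} a coupling with integer barycenters. For large $N$, let $A_i^N=\{f_i>0\}\cap[-N,N]^n$. Let $\pi_N$ be the Knothe coupling of the measures $f_i$ conditioned on $A_i^N$, and let $\kappa_u^N=\pi_N\circ R_u^{-1}$. The marginals of $\pi_N$ converge to $f_1,\dots,f_m$, so the sequence $(\pi_N)$ is tight. Along a subsequence, it converges in total variation to a coupling $\pi$ of $f_1,\dots,f_m$.

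With $h_u=h$, the integrand on the right of \eqref{eq:deficit} is minus the relative entropy of $\kappa_u^N$ with respect to $h$. By Pinsker's inequality,
\[
\frac12\int_0^1\|\kappa_u^N-h\|_1^2\,du\le-\sum_{i=1}^m\lambda_i\log\sum_{x\in A_i^N}f_i(x)\longrightarrow0.
\]
Let $\bX$ have law $\pi$, and put $Z=z(\bX)$. Since $\|\kappa_u^N-\pi\circ R_u^{-1}\|_1\le\|\pi_N-\pi\|_1$, the vector $\flr{Z+ue}$ has law $h$ for almost every $u$. If $u<u'$ are two such values, then $\flr{Z+ue}\le\flr{Z+u'e}$ in each coordinate and the two vectors have the same law. Hence they coincide almost surely. Letting $u\downarrow0$ and $u'\uparrow1$, we find that $Z\in\ZZ^n$ almost surely, and that $Z$ has law $h$.

\medskip
\noindent\textbf{Step 2:} the case $n=1$. Any two points of $\supp\pi$ lie in a common $\supp\pi_N$, so $\supp\pi$ is a chain. The function $z$ is strictly increasing on this chain, and by Step 1 it maps the chain bijectively onto $\supp h$. For $\bx\in\supp\pi$ we therefore have
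\[
\prod_{i=1}^mf_i(x_i)^{\lambda_i}\le h(z(\bx))=\pi(\bx)\le\min_if_i(x_i).
\]
This forces $f_i(x_i)=\pi(\bx)$ for all $i$. Consequently, distinct points of $\supp\pi$ differ in every entry.

Let $\bx<\by$ be consecutive points of $\supp\pi$, and put $w=z(y_1,x_2,\dots,x_m)$. Since $m\ge2$, we have $z(\bx)<w<z(\by)$. By \eqref{eq:PLhyp}, $\widehat h(w)>0$, so both $\flr w$ and $\ceil w$ belong to $\supp h$. As $z(\bx)$ and $z(\by)$ are consecutive points of $\supp h$, it follows that $\flr w=z(\bx)$ and $\ceil w=z(\by)$. Thus $z(\by)-z(\bx)=1$. Since $y_i-x_i\ge1$ for all $i$, this means that $y_i=x_i+1$ for all $i$.

Hence the integer $v_i=x_i-z(\bx)$ does not depend on $\bx\in\supp\pi$. So $X_i=Z+v_i$ almost surely and $\sum_i\lambda_iv_i=0$, which gives \eqref{eq:translates}. The theorem is now proved for $n=1$.

\medskip
\noindent\textbf{Step 3:} the case $n\ge2$. Fix $r$, and let $f_i^r$ and $h^r$ be the marginals of $f_i$ and $h$ on the $r$-th coordinate. Given $b_1,\dots,b_m\in\ZZ$, restrict $f_i$ to the hyperplane $\{x^r=b_i\}$, and let $h_u$ be the restriction of $h$ to $\{x^r=\flr{\sum_i\lambda_ib_i+u}\}$. By \eqref{eq:PLhyp}, these functions on $\ZZ^{n-1}$ satisfy \eqref{eq:hu}. Hence \eqref{eq:PLu} gives
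\[
\prod_{i=1}^mf_i^r(b_i)^{\lambda_i}\le\widehat{h^r}\Big(\sum_{i=1}^m\lambda_ib_i\Big).
\]
The marginals are probability measures, so they form an equality case in dimension one. By Step 2, $f_i^r=h^r(\,\cdot-v_i^r)$ for some integers $v_i^r$ with $\sum_i\lambda_iv_i^r=0$, and $h^r$ is log-concave. In particular, $h^r$ has a finite second moment.

Return to the coupling of Step 1. Each $X_i^r-v_i^r$ has the same law $h^r$ as $Z^r$, and $Z^r=\sum_i\lambda_i(X_i^r-v_i^r)$. Therefore
\[
\sum_{i=1}^m\lambda_i\,\EE\big[(X_i^r-v_i^r-Z^r)^2\big]=\sum_{i=1}^m\lambda_i\,\EE\big[(X_i^r-v_i^r)^2\big]-\EE\big[(Z^r)^2\big]=0.
\]
This holds for every $r$, so $X_i=Z+v_i$ almost surely, where $v_i=(v_i^1,\dots,v_i^n)$. This proves \eqref{eq:translates}, and with it the theorem.\qed

\end{document}
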